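# Equivalence and non-equivalence of Picard type and Mann type iterative methods for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Say that an iterative method *solves* a mapping if it converges in norm to a fixed point from every starting point. We compare the nonexpansive mappings solved by multi-step methods built from evaluations and convex combinations. In a Hilbert space, all methods with boundedly many stages and a uniform aperiodicity property solve the same mappings. This covers the Mann, Ishikawa and Picard-S methods with parameters bounded away from 0 and 1. Two aperiodic methods with constant parameters solve the same mappings in all Banach spaces if and only if two associated Markov chains can be coupled with identical jumps. We also construct a nonexpansive self-mapping of $c_0$ that is solved by all Picard-S and Ishikawa iterations with parameters bounded away from 0 and 1, but by no Mann iteration. Applications to convex minimization and split feasibility problems are given.

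*2020 Mathematics Subject Classification.* 47H09, 47J26, 90C25, 60J10.

*Key words and phrases.* Nonexpansive mappings, Picard-S iteration, Mann iteration, equivalence of iterations, strong convergence, gradient projection method.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Banach space and $T:C\to C$ be nonexpansive. Three well-known methods for finding a fixed point of $T$ are the Mann iteration [16]

$$x_{n+1}=(1-a_n)x_n+a_nTx_n, \tag{1.1}$$

the Ishikawa iteration [13]

$$x_{n+1}=(1-a_n)x_n+a_nTy_n,\qquad y_n=(1-b_n)x_n+b_nTx_n, \tag{1.2}$$

and the Picard-S iteration of Gürsoy and Karakaya [10]

$$x_{n+1}=Ty_n,\qquad y_n=(1-a_n)Tx_n+a_nTz_n,\qquad z_n=(1-b_n)x_n+b_nTx_n, \tag{1.3}$$

where $a_n,b_n\in[0,1]$. Ertürk, Gürsoy, Ansari and Karakaya [6] proved that (1.3) converges weakly in a Hilbert space, provided that $T$ has a fixed point and

$$0<\liminf a_n\le\limsup a_n<1,\qquad 0<\liminf b_n\le\limsup b_n<1. \tag{1.4}$$

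They applied this result to convex minimization and split feasibility problems.

The simpler method (1.1) also converges weakly in this setting, and it need not converge in norm [7]. One would therefore like to know whether (1.3), or any other multi-step method, gives norm convergence for a mapping for which (1.1) does not.

This is the equivalence problem studied by Rhoades and Şoltuz [19]. Equivalence theorems are known under contractive-type or strong pseudocontractivity assumptions; see [11, 19]. For Lipschitz pseudocontractions equivalence fails, by the example of Chidume and Mutangadura [3]. Neither kind of result settles the nonexpansive case. In particular, a compact example like that of [3] cannot exist there, by a theorem of Ishikawa [14].

We say that a method *solves* $T$ if it converges in norm to a fixed point of $T$ from every starting point. With the terminology of Sections 2 and 4, our main results are the following.

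- In a Hilbert space, all admissible iterations solve the same nonexpansive mappings (Theorem 3.2). The methods (1.1)–(1.3) are admissible under (1.4).
- Synchronous aperiodic schemes with constant parameters solve the same nonexpansive mappings in every Banach space (Theorem 4.4). There are no other implications between such schemes: each of them solves a nonexpansive self-mapping of $c_0$ that is solved by no aperiodic scheme not synchronous with it (Theorem 5.3).
- One nonexpansive self-mapping of $c_0$ is solved by all iterations (1.2) and (1.3) satisfying (1.4), and by no iteration (1.1), whatever its parameters (Theorem 5.4).

Several earlier ideas are used. Transferring convergence through almost-orbits goes back to Miyadera and Kobayasi [17]. The results closest to Section 3 that we know are those of Güler [8] and of Contreras and Peypouquet [5], which compare one-step methods with continuous flows. Estimating distances between iterates by couplings is the method of Cominetti, Soto and Vaisman [4] and of Bravo and Cominetti [2], who also built extremal mappings from transport potentials. Synchrony is a form of the probabilistic bisimulation of Larsen and Skou [15]. The construction in Section 5 is guided by Neyman's reading of averaged iterates as values of games with random duration [18], and it uses a martingale estimate of the kind studied in [9].

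Section 2 contains definitions and elementary estimates. Section 3 treats Hilbert spaces, and Sections 4 and 5 treat Banach spaces. The applications are in Section 6.

## 2. Preliminaries

We use the following notation.

- $F_T$ is the fixed point set of $T$, and $t_+=\max\{t,0\}$.
- $\mathbb P$ and $\mathbb E$ denote probability and expectation, and $\nu(\psi)=\int\psi\,d\nu$.
- A *coupling* of two probability laws is a joint law having them as marginals.
- $K$ is a constant whose value may change from line to line.

**Definition 2.1.** A *scheme* with $s$ stages is an array $W=(\pi_{ij})_{0\le j<i\le s+1}$ of nonnegative numbers with $\sum_j\pi_{ij}=1$ for each $i$. Given $T:C\to C$ and $x\in C$, put

$$v_0=x,\qquad p_i=\sum_{j<i}\pi_{ij}v_j\quad(1\le i\le s+1),\qquad v_i=Tp_i\quad(1\le i\le s),$$

and $W[T]x=p_{s+1}$. Note that $p_1=x$.

The *random path* of $W$ starts at $s+1$, moves from $i$ to $j$ with probability $\pi_{ij}$, and stops at $0$. Let $\beta_j$ be the probability that it visits $j$. Let $N$ be the number of stages $j\in\{1,\dots,s\}$ that it visits, and put $m=\mathbb EN=\sum_{j=1}^s\beta_j$. For linear $T$ we have $W[T]=\mathbb E\,T^N$. A composition of schemes is a scheme, and the variables $N$ add independently.

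**Definition 2.2.** An *iteration* is a sequence of schemes $W_n$ with boundedly many stages. Its *orbits* are the sequences $x_{n+1}=W_n[T]x_n$. We write $N_n,m_n$ for the quantities attached to $W_n$, and we identify a scheme with the constant iteration it generates.

An iteration is *regular* if, for some $\delta>0$, every $N_n$ takes two consecutive values, each with probability at least $\delta$. It is *admissible* if it becomes regular when its steps are grouped into blocks of a fixed length. A scheme is *aperiodic* if the differences of the possible values of $N$ generate $\mathbb Z$.

An aperiodic scheme is admissible, because $1$ is a sum of such differences. Under (1.4) the iterations (1.1)–(1.3) are admissible. For instance, in (1.3) we have $N_n=3$ with probability $a_nb_n$, and $N_n=2$ otherwise.

**Lemma 2.3.** *Let $T$ be nonexpansive and $x^+=W[T]x$.*

(i) *All points $p_i,v_i$ lie within distance $s\|x-Tx\|$ of $x$, and within distance $\|x-x^*\|$ of every $x^*\in F_T$.*

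(ii) $x-x^+=\sum_{j=1}^s\beta_j(p_j-v_j)$.

(iii) *Put $V=\sum_{i,j}\beta_i\pi_{ij}\|p_i-v_j\|^2$. In a Hilbert space, for every $w$,*

$$\|x-w\|^2-\|x^+-w\|^2=V+\sum_{j=1}^s\beta_j\big(\|p_j-w\|^2-\|v_j-w\|^2\big). \tag{2.1}$$

(iv) *If $\mathbb P(N=l)\ge\delta$ and $\mathbb P(N=l+1)\ge\delta$, then $\|x^+-Tx^+\|^2\le2(s+1)V/\delta$.*

*Proof.* Part (i) follows by induction on $i$. Since $\sum_i\beta_i\pi_{ij}=\beta_j$ and $\beta_0=\beta_{s+1}=1$, every function $\varphi$ satisfies

$$\varphi(x)-\varphi(x^+)=\sum_{i=1}^{s+1}\beta_i\Big(\sum_j\pi_{ij}\varphi(v_j)-\varphi(p_i)\Big)+\sum_{j=1}^s\beta_j\big(\varphi(p_j)-\varphi(v_j)\big).$$

Taking for $\varphi$ the identity and $\|\cdot-w\|^2$ gives (ii) and (iii).

By nonexpansiveness, $\|x^+-T^Nx\|$ is at most the sum of $\|p_i-v_j\|$ over the moves $i\to j$ of the random path. Hence $\mathbb E\|x^+-T^Nx\|^2\le(s+1)V$. Now (iv) follows from $\|x^+-Tx^+\|\le\|x^+-T^{l+1}x\|+\|x^+-T^lx\|$. □

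By (i), the distance from an orbit to a fixed point is nonincreasing. In particular, grouping steps does not change the class of mappings solved by an iteration.

**Lemma 2.4** (Kantorovich duality [20, Theorem 5.10]). *Let $\pi,\nu$ be probability measures on countable sets and $f$ be a bounded function on their product. The supremum of $\mathbb Ef$ over all couplings of $\pi$ and $\nu$ equals the infimum of $\pi(a)+\nu(\phi)$ over bounded functions $a,\phi$ with $a(q)+\phi(z)\ge f(q,z)$ for all $q,z$.*

## 3. An equivalence theorem in Hilbert spaces

In this section $C$ is a nonempty closed convex subset of a Hilbert space. To allow variable step sizes later, we consider nonexpansive mappings $T_\lambda:C\to C$, where $\lambda$ runs over a compact set $J\subset(0,\infty)$. Put

$$r_\lambda(p)=p-T_\lambda p,\qquad c_\lambda(p)=\tfrac12(p+T_\lambda p).$$

We assume that, for some $M$ and all $p,q,\lambda,\mu$,

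$$\|r_\lambda(p)\|\le M\|r_\mu(p)\|, \tag{3.1}$$

$$\Big\langle\frac{r_\lambda(p)}\lambda-\frac{r_\mu(q)}\m u,\;c_\lambda(p)-c_\mu(q)\Big\rangle\ge-M\|r_\lambda(p)\|\,\|r_\mu(q)\|. \tag{3.2}$$

By (3.1), all $T_\lambda$ have the same fixed points. A single nonexpansive mapping satisfies both conditions with $J=\{1\}$, since the left side of (3.2) is then $\frac12(\|p-q\|^2-\|Tp-Tq\|^2)$.

For an orbit $x_{n+1}=W_n[T_{\lambda_n}]x_n$ of a regular iteration, put $\rho_n=\|r_{\lambda_n}(x_n)\|$ and $\tau_n=\sum_{i<n}\lambda_im_i$. Let $\bar x$ be the piecewise affine curve with $\bar x(\tau_n)=x_n$. It is defined on $[0,\infty)$, because $m_i\ge\delta$.

**Proposition 3.1.** *Assume (3.1) and (3.2). Consider two regular iterations, each with its own sequence of parameters in $J$. Let $\{y_n\}$ be an orbit of the second, and denote its quantities by primes.*

(i) *The orbit of the first iteration with $x_0=y_0$ satisfies*

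$$\sup_n\|x_n-\bar y(\tau_n)\|^2\le K\sum_{i\ge0}(\rho_i')^2,$$

*where $K$ depends only on $M$, $J$ and the constants $s,\delta$ of the two iterations.*

(ii) *If the first iteration converges in norm to a fixed point whenever it is started at one of the points $y_k$, then $\{y_n\}$ converges in norm to a fixed point.*

*Proof.* (i) Let $V_n$ be the quantity $V$ of step $n$. By Lemma 2.3(iv) and (3.1),

$$\rho_{n+1}^2\le KV_n. \tag{3.3}$$

For $t\in(\tau_n,\tau_{n+1})$, let $p$ be the stage $p_j$ of step $n$ with probability $\beta_j/m_n$. Put $g=r_{\lambda_n}(p)/\lambda_n$, $c=c_{\lambda_n}(p)$ and $\rho(t)=\rho_n$. By Lemma 2.3,

$$\frac{d\bar x}{dt}=-\mathbb Eg,\qquad \|g\|+\|c-\bar x(t)\|\le K\rho(t).$$

Identity (2.1) with $w=(x_n+x_{n+1})/2$ gives

$$\int_{\tau_n}^{\tau_{n+1}}\mathbb E\langle g,c-\bar x\rangle\,dt=\sum_j\beta_j\langle r_{\lambda_n}(p_j),c_{\lambda_n}(p_j)-w\rangle=-\tfrac12V_n.$$

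Define $g',c',\rho'(t)$ in the same way for $\bar y$. By (3.2), for almost every $t$,

$$\begin{aligned}\frac12\frac d{dt}\|\bar x-\bar y\|^2&=-\mathbb E\langle g-g',c-c'\rangle+\mathbb E\langle g-g',(c-\bar x)-(c'-\bar y)\rangle\\&\le\mathbb E\langle g,c-\bar x\rangle+K\big(\rho\rho'+(\rho')^2\big).\end{aligned}$$

Hence, for every $\eta>0$,

$$\frac12\|x_n-\bar y(\tau_n)\|^2\le-\frac12\sum_{i<n}V_i+\eta\sum_{i<n}\rho_i^2+K_\eta\sum_{i\ge0}(\rho_i')^2.$$

For small $\eta$, (3.3) shows that the first two terms on the right add up to at most $\eta\rho_0^2$. Since $\rho_0\le M\rho_0'$, this proves (i).

(ii) By hypothesis there is a fixed point. Taking it for $w$ in (2.1) gives $\sum V_n'<\infty$, so $\sum(\rho_n')^2<\infty$ by (3.3). In particular $\|y_{n+1}-y_n\|\to0$.

Given $\varepsilon>0$, choose $k$ with $K\sum_{i\ge k}(\rho_i')^2\le\varepsilon^2$. Let $x^*$ be the limit of the first iteration started at $y_k$. Applying (i) to $\{y_{k+n}\}_n$, we get $\liminf\|y_n-x^*\|\le\varepsilon$. This distance is nonincreasing, so its limit is at most $\varepsilon$. Thus $\{y_n\}$ is a Cauchy sequence, and its limit belongs to the closed set of fixed points. □

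**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space and $T:C\to C$ be nonexpansive. If one admissible iteration solves $T$, then every admissible iteration solves $T$.*

*Proof.* Group the steps and apply Proposition 3.1(ii) with $J=\{1\}$. □

## 4. Synchronous schemes in Banach spaces

We now attach a Markov chain to an iteration. Prolong the iteration to negative indices by repeating a fixed scheme with $m>0$. Unless stated otherwise, this scheme is $W_0$.

A *node* is a pair $p=(n,i)$, where $i$ is a stage of $W_n$. It is *real* if $n\ge0$ and *virtual* otherwise. Starting from $(n,i)$, follow the random path of $W_n$ down from $i$, then an independent random path of $W_{n-1}$, and so on. The nodes visited form a Markov chain $p_0,p_1,\dots$. We denote its transition probabilities by $\Pi(p,q)$.

Define $\tau_0=0$ and $\tau_{n+1}-\tau_n=m_n$ for $n\in\mathbb Z$. The *age* $\tau(p)$ of $p=(n,i)$ is $\tau_n$ plus the expected number of further nodes visited in step $n$. Equivalently, the ages are the stage points obtained by running the iteration for the translation $t\mapsto t+1$ of $\mathbb R$.

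The *jump* of a move $p\to q$ is

$$\xi=\tau(q)+1-\tau(p).$$

Let $\nu_p$ be the joint law of this jump and the stage of $q$. For a constant iteration $W$ this law depends only on the stage $i$ of $p$, and we write $\nu_i^W$.

**Lemma 4.1.** *Suppose that all the schemes have at most $s$ stages. The following hold with $K$ depending only on $s$.*

(i) *From every node, $\mathbb E\xi=0$ and $\mathbb E\xi^4\le K$.*

(ii) *Real nodes have age at least $0$, and virtual nodes have age at most $s$.*

(iii) *Start at a real node $p$, and let $\theta$ be the first time at which the chain is at a virtual node. Then $\theta$ is bounded, $\mathbb E\theta=\tau(p)+1$, and $p_\theta$ has the law $\Pi((0,1),\cdot)$. Moreover,*

$$\mathbb E\sum_{k<\theta}(t+\tau(p_k))^{-2}\le K/t\qquad(t\ge1).$$

*Proof.* The ages in step $n$ lie in $[\tau_n,\tau_n+s]$, which gives (ii).

The chain crosses step $l$ without visiting a node with probability $\mathbb P(N_l=0)\le1-m_l/s$. Hence $\mathbb P(|\xi|>x+2s+1)\le e^{-x/s}$ for $x\ge0$. Expanding the iteration for $t\mapsto t+1$ gives $\tau(p)=\sum_q\Pi(p,q)(\tau(q)+1)$. This proves (i).

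In each step $l$ below that of $p$, the chain visits $m_l$ nodes on average, independently of the other steps. This gives the statements about $\theta$ and $p_\theta$. It also bounds the last expectation by $st^{-2}+\sum_{l\ge0}m_l(t+\tau_l)^{-2}\le K/t$. □

**Definition 4.2.** Two schemes $S$ and $W$ with $m>0$ are *synchronous* if there is a nonempty set $\mathcal R$ of pairs (stage of $S$, stage of $W$) with the following property. For each $(i,j)\in\mathcal R$, the laws $\nu_i^S$ and $\nu_j^W$ have a coupling under which, almost surely, the two jumps are equal and the new pair of stages lies in $\mathcal R$.

This relation is symmetric. For example, $W$ and $W\circ W$ are synchronous, and so are $U\circ W$ and $W\circ U$, because their chains agree up to relabelling.

Given an orbit $\{x_n\}$, let $x(p)$ be the stage point at a real node $p$, so that $x_n=x((n,1))$. Put $v(q)=Tx(q)$ for real $q$ and $v(q)=x_0$ for virtual $q$. Then

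$$x(p)=\sum_q\Pi(p,q)v(q). \tag{4.1}$$

Let $y(\cdot),v'(\cdot)$ come from a second orbit for the same nonexpansive $T$, possibly generated by another iteration. For real nodes $p,q$ and any coupling $(\tilde p,\tilde q)$ of the next nodes,

$$\|v(p)-v'(q)\|\le\|x(p)-y(q)\|\le\mathbb E\|v(\tilde p)-v'(\tilde q)\|. \tag{4.2}$$

The next lemma adapts the coupling argument of [4].

**Lemma 4.3.** *If $W$ is aperiodic and $T$ is nonexpansive with $F_T\ne\emptyset$, then $\|x_n-Tx_n\|\to0$ along every orbit of $W$.*

*Proof.* All points $v(q)$ lie in a ball, of diameter $B$ say. Run independent chains $(p_k)$ and $(q_k)$ from $(n,1)$. By (4.1), $\|x_n-Tx_n\|\le\mathbb E\|v(p_1)-v(q_0)\|$. Apply (4.2) to the pairs $(p_{k+1},q_k)$ until their entries coincide or one is virtual. This gives

$$\|x_n-Tx_n\|\le B\,\mathbb P(\text{there is no $k$ with $p_{k+1}=q_k$ real}).$$

Count the nodes visited by each chain in steps $n-1,\dots,n-l$. As $l$ varies, the difference of the two counts is a symmetric random walk with bounded increments. By aperiodicity it is irreducible on $\mathbb Z$, so it visits $1$ infinitely often.

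At each such visit there is a fixed positive probability that both chains enter the next step at the same node, and then $p_{k+1}=q_k$ for some $k$. Thus a meeting occurs after a finite random number $l$ of steps, whose law does not depend on $n$. The meeting node is real if $l<n$. Hence the probability above tends to $0$. □

**Theorem 4.4.** *Synchronous aperiodic schemes solve the same nonexpansive self-mappings of closed convex subsets of Banach spaces.*

*Proof.* Let $S$ and $W$ be such schemes, and suppose that $S$ solves $T$. Let $\{y_n\}$ be an orbit of $W$, and let $m$ be the mean of $W$. The stage points of this orbit and their images lie in a ball, of diameter $B$ say.

Fix $\varepsilon>0$. By Lemma 4.1(iii), there is $R$ such that the first virtual node of the chain of $S$ has age in $[-R,R]$ with probability at least $1-\varepsilon$. By Lemmas 4.3 and 2.3(i), we can choose $k$ so large that all nodes of $W$ of age at least $km-R-m$ are real, and

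$$\|v'(q)-y_k\|\le\varepsilon\qquad\text{whenever }|\tau(q)-km|\le R+m.$$

Start $S$ at $x_0=y_k$, and let $x^*\in F_T$ be its limit. Fix $(i,j)\in\mathcal R$. For the node $p=(n,i)$ of $S$, choose a node $q=(n',j)$ of $W$ with $|\tau(q)-km-\tau(p)|\le m$.

Run the two chains from $p$ and $q$ with equal jumps, until the chain of $S$ becomes virtual at time $\theta$. The difference of their ages stays constant, so both nodes are real before time $\theta$. By (4.2),

$$\|x(p)-y(q)\|\le\mathbb E\|y_k-v'(q_\theta)\|\le(1+B)\varepsilon.$$

As $n\to\infty$, we have $x(p)\to x^*$ and $\|y(q)-y_{n'}\|\to0$. So the nonincreasing sequence $\|y_l-x^*\|$ has limit at most $(1+B)\varepsilon$. Since $\varepsilon$ is arbitrary, $\{y_l\}$ converges to a fixed point. □

## 5. Nonexpansive mappings that separate iterative algorithms

The mappings of this section encode a real function as an element of $c_0$. Decoding a convex combination of such elements amounts to solving a transport problem. As a result, a bump is carried to infinity almost without loss by iterations with prescribed jumps, and it is flattened by iterations whose jumps cannot be matched to these.

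**Definition 5.1.** Let $I=\{1,\dots,s\}$ and $\Omega=\mathbb R\times I$. A *model* $\mathcal N$ assigns to each $j\in I$ a nonempty family $\mathcal N_j$ of countably supported laws on $\Omega$. Under these laws the real coordinate must have mean zero and uniformly bounded fourth moment.

An iteration *belongs to* $\mathcal N$ if its stages lie in $I$ and $\nu_p\in\mathcal N_j$ for each real node $p$ of stage $j$.

A *tracking* of an arbitrary iteration is a process $(p_k,\xi_k',j_k)$ with given initial node $p_0$ and label $j_0\in I$, such that, conditionally on the past, $p_{k+1}$ has law $\Pi(p_k,\cdot)$ and $(\xi_{k+1}',j_{k+1})$ has a law in $\mathcal N_{j_k}$. We write $\xi_k$ for the jump of the move $p_{k-1}\to p_k$.

The iteration is *separated from* $\mathcal N$ if there are $k_0$ and $c>0$ such that every tracking satisfies

$$\mathbb E\sum_{k=1}^{k_0}(\xi_k-\xi_k')^2\ge c.$$

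**Proposition 5.2.** *For every model $\mathcal N$ there is a nonexpansive mapping $T:c_0\to c_0$ with $F_T=\{0\}$ and the following properties.*

(i) *Every iteration belonging to $\mathcal N$ has an orbit with $\|x_n\|\ge1/2$ for all $n$. The starting point depends on the iteration only through the scheme used for negative indices.*

(ii) *Every iteration with $\sum_{n\ge0}m_n=\infty$ converges weakly to $0$ from every starting point.*

(iii) *If such an iteration is separated from $\mathcal N$, then it solves $T$.*

*Proof.* **Step 1: the mapping.** Let $\Psi$ be the set of functions $\Omega\to[0,1]$ that are 1-Lipschitz in the real variable. Let $\mathcal U\subset\Psi$ consist of those vanishing at infinity.

Choose $g_0\ge2$ so that $\nu(|\xi|>g/2)\le g^{-2}$ for all $g\ge g_0$ and all laws $\nu$ of the model. Put

$$\Gamma=\{k^{1/3}:k\in\mathbb N\}\cap[g_0,\infty).$$

For every $t\ge g_0$ there is $g\in\Gamma$ with $0\le g-t\le t^{-2}$.

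By the Arzelà–Ascoli theorem, for each $g\in\Gamma$ there is a finite set $\Psi_g$ of bounded nonnegative functions on $\Omega$, equal to $1$ for $|\xi|>g/2$, with the following property. Every $\psi\in\Psi$ has some $\tilde\psi\in\Psi_g$ such that $\psi\le\tilde\psi\le\psi+g^{-2}$ for $|\xi|\le g/2$. Then

$$\tilde\psi\ge\psi,\qquad\nu(\tilde\psi)\le\nu(\psi)+2g^{-2} \tag{5.1}$$

for all laws of the model.

We index the coordinates of $c_0$ by the pairs $(g,\psi)$ with $g\in\Gamma$ and $\psi\in\Psi_g$. Only finitely many pairs have $g$ below a given bound. For $x\in c_0$ and $u\in\mathcal U$, define

$$\begin{aligned}
d_x(g,j)&=\sup_{\nu\in\mathcal N_j}\ \min_{\psi\in\Psi_g}\big[x(g,\psi)+\nu(\psi)\big]-2g^{-2},\\
(\mathcal Dx)(t,j)&=\min\Big\{1,\ \sup_{g\in\Gamma}\big(d_x(g,j)-|t-g|\big)_+\Big\},\\
(\mathcal Eu)(g,\psi)&=\sup_{(\xi,j)\in\Omega}\big(u(g-1+\xi,j)-\psi(\xi,j)\big)_+.
\end{aligned}$$

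By (5.1) with $\psi=0$,

$$(\mathcal Dx)(t,j)\le\omega_x(t):=\sup_{g,\psi}\big(|x(g,\psi)|-|t-g|\big)_+.$$

Hence $\mathcal D$ maps $c_0$ into $\mathcal U$, and $\mathcal D0=0$. Since $\psi=1$ for $|\xi|>g/2$,

$$0\le(\mathcal Eu)(g,\psi)\le\sup\{u(t,j):|t-g+1|\le g/2,\ j\in I\}. \tag{5.2}$$

Hence $\mathcal E$ maps $\mathcal U$ into $c_0$, and $\mathcal E0=0$. Both mappings are nonexpansive for the supremum norms. We set $T=\mathcal E\circ\mathcal D$.

**Step 2: proof of (i).** Fix $t^*\ge g_0$, put $h(p)=t^*+\tau(p)$, and let $j_p$ be the stage of $p$. For virtual $q$, define $u_q(t,j)=(1-|t-h(q)|)_+$. Start the iteration at

$$x_0=\sum_q\Pi((0,1),q)\,\mathcal Eu_q.$$

For real $p$ put $u_p=\mathcal Dx(p)$. On virtual nodes, $\Pi(p,\cdot)$ is a multiple of $\Pi((0,1),\cdot)$. So (4.1) gives $x(p)=\sum_q\Pi(p,q)\mathcal Eu_q$.

Write $w(q)=u_q(h(q),j_q)$. For real $p$, choose $g\in\Gamma$ with $0\le g-h(p)\le h(p)^{-2}$. In the supremum defining $\mathcal Eu_q$, take the jump of the move $p\to q$ and the stage $j_q$. For every $\psi\in\Psi_g$ we obtain

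$$x(p)(g,\psi)\ge\sum_q\Pi(p,q)w(q)-h(p)^{-2}-\nu_p(\psi).$$

Since $\nu_p\in\mathcal N_{j_p}$, it follows that

$$w(p)\ge\sum_q\Pi(p,q)w(q)-4h(p)^{-2}.$$

As $w=1$ on virtual nodes, Lemma 4.1(iii) gives $w(p)\ge1-4K/t^*$. For large $t^*$ we conclude that $\|x(p)\|\ge\|\mathcal Dx(p)\|\ge1/2$.

**Step 3: an upper estimate.** Now consider any iteration with $\sum m_n=\infty$. Orbits depend nonexpansively on their starting points. So in (ii) and (iii) we may assume that $x_0$ is finitely supported. Then $\omega=\omega_{x_0}$ is 1-Lipschitz and has compact support. From now on constants may depend on $x_0$.

For real $p$ put $u_p=\mathcal Dx(p)$. We claim that

$$u_p(t,j)\le\sup\mathbb E\big[u_q(t-1+\xi',j')\mathbf 1_{\{q\text{ real}\}}+\omega(t)\mathbf 1_{\{q\text{ virtual}\}}\big], \tag{5.3}$$

where the supremum is over $\nu\in\mathcal N_j$ and all couplings of $q\sim\Pi(p,\cdot)$ with $(\xi',j')\sim\nu$. Call the right side $\Phi(t)$. It is nonnegative and 1-Lipschitz, so it suffices to prove $d_{x(p)}(g,j)\le\Phi(g)$ for $g\in\Gamma$.

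Fix $\nu\in\mathcal N_j$ and $\eta>0$. Put $f_q(\xi,i)=u_q(g-1+\xi,i)$ for real $q$, and $f_q=0$ for virtual $q$. By Lemma 2.4 there are bounded $a,\phi$ such that $a(q)+\phi\ge f_q$ on the atoms of $\nu$, and

$$\sum_q\Pi(p,q)a(q)+\nu(\phi)\le\sup_{\text{couplings}}\mathbb Ef_q(\xi',j')+\eta.$$

After moving a constant from $a$ to $\phi$, we may assume $\inf a=0$. Then $\psi=\sup_q(f_q-a(q))$ belongs to $\Psi$, and $\nu(\psi)\le\nu(\phi)$.

Take $\tilde\psi$ as in (5.1). For real $q$ we have $v(q)=\mathcal Eu_q$, so $v(q)(g,\tilde\psi)\le a(q)$. For virtual $q$ we have $v(q)(g,\tilde\psi)\le\omega(g)$. Therefore

$$x(p)(g,\tilde\psi)+\nu(\tilde\psi)-2g^{-2}\le\Phi(g)+\eta,$$

which proves (5.3).

Apply (5.3) repeatedly, choosing couplings with total error at most $\eta$, and continue arbitrarily after time $\theta$. We get a tracking from $(p,j)$ such that, with $t_k=t-k+\sum_{l\le k}\xi_l'$,

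$$u_p(t,j)\le\eta+\mathbb E\big[u_{p_k}(t_k,j_k)\mathbf 1_{\{k<\theta\}}+\omega(t_{\theta-1})\mathbf 1_{\{\theta\le k\}}\big]\qquad(k\ge0). \tag{5.4}$$

The process

$$Z_k=t_k-\tau(p_k)=t-\tau(p)+\sum_{l\le k}(\xi_l'-\xi_l)$$

is a martingale whose increments have uniformly bounded conditional fourth moments.

**Step 4: proof of (ii).** By Lemma 4.1(ii), $0\le\tau(p_{\theta-1})\le s+1+|\xi_\theta|$, where $s$ bounds the number of stages of the iteration. Hence

$$|t_{\theta-1}-Z_0|\le|Z_\theta-Z_0|+|\xi_\theta'|+2|\xi_\theta|+s+1.$$

Each term on the right has second moment at most $K\mathbb E\theta=K(\tau(p)+1)$. For the first term this is optional stopping. For the jumps, use $\xi_\theta^2\le\sum_{k\le\theta}\xi_k^2$ and its analogue for $\xi'$.

Since $\omega$ has compact support, $Z_0^2\,\omega(t')\le K(1+(t'-Z_0)^2)$ for all $t'$. Taking $k$ large in (5.4) and letting $\eta\to0$, we obtain

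$$(t-\tau(p))^2\,u_p(t,j)\le K(\tau(p)+1). \tag{5.5}$$

By (5.2) and (5.5), $v(q)\to0$ coordinatewise as $\tau(q)\to\infty$. Under $\Pi((n,1),\cdot)$, the age of $q$ tends to infinity in probability as $n\to\infty$. So (4.1) shows that the bounded sequence $\{x_n\}$ tends to $0$ coordinatewise, hence weakly. Applying this to the iteration $x_{n+1}=Tx_n$ gives $F_T=\{0\}$.

**Step 5: proof of (iii).** Put $\ell=\limsup_{\tau(p)\to\infty}\|u_p\|$. Fix $\varepsilon\in(0,1/2)$. Let $\tau=\tau(p)$ be large, and take $k=\lfloor(1-\varepsilon)\tau\rfloor$ in (5.4). The estimates below are uniform in $t$, $j$ and the tracking.

We have $\tau(p_l)=\tau-l+\sum_{i\le l}\xi_i$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ as $\tau\to\infty$,

$$\tau(p_l)\ge\varepsilon\tau/2\quad(l\le k),\qquad\tau(p_k)\le2\varepsilon\tau. \tag{5.6}$$

On this event $k<\theta$, by Lemma 4.1(ii).

Separation gives $\mathbb E(Z_k-Z_0)^2\ge c\lfloor k/k_0\rfloor$, and Burkholder's inequality gives $\mathbb E(Z_k-Z_0)^4\le Kk^2$. Since $\mathbb EZ_k^2=Z_0^2+\mathbb E(Z_k-Z_0)^2$, it follows that $\mathbb EZ_k^4\le K(\mathbb EZ_k^2)^2$. By the Paley–Zygmund inequality,

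$$\mathbb P(Z_k^2\ge c_1\tau)\ge c_1$$

for some $c_1\in(0,1)$ independent of $\varepsilon$.

Suppose that (5.6) holds. Then $u_{p_k}(t_k,j_k)\le\ell+o(1)$. If also $Z_k^2\ge c_1\tau$, then (5.5) gives $u_{p_k}(t_k,j_k)\le K\varepsilon+o(1)$. Thus (5.4) yields

$$\ell\le(1-c_1)\ell+K\varepsilon,$$

with $K$ independent of $\varepsilon$. Hence $\ell=0$. Since $\|v(q)\|\le\|u_q\|$ for real $q$, (4.1) gives $\|x_n\|\to0$. □

**Theorem 5.3.** *For every aperiodic scheme $S$ there is a nonexpansive mapping $T:c_0\to c_0$ with $F_T=\{0\}$ such that an aperiodic scheme solves $T$ if and only if it is synchronous with $S$.*

*Consequently, for aperiodic schemes $S$ and $W$ the following are equivalent.*

(i) *In every Banach space, each nonexpansive self-mapping of a closed convex set that is solved by $S$ is solved by $W$.*

(ii) *$S$ and $W$ are synchronous.*

*Proof.* Let $W$ be aperiodic and not synchronous with $S$. For small $\varepsilon>0$, consider the schemes $W'$ with the same number of stages as $W$ whose coefficients differ from those of $W$ by less than $\varepsilon$. Let $\mathcal N^\varepsilon_j$ consist of their laws $\nu_j^{W'}$. This is a model, by Lemma 4.1. We show that $S$ is separated from $\mathcal N^\varepsilon$ for some $\varepsilon$.

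Let $H_k^\varepsilon(i,j)$ be the infimum of $\mathbb E\sum_{l\le k}(\xi_l-\xi_l')^2$ over trackings of $S$ starting at stage $i$ and label $j$. It does not decrease when $k$ increases or $\varepsilon$ decreases. Let $\mathcal R_k$ be the set of pairs at which it vanishes for every $\varepsilon$. These finite sets decrease, so $\mathcal R_{k+1}=\mathcal R_k$ for some $k$.

Let $(i,j)\in\mathcal R_{k+1}$. Conditioning on the first move, we find for each $\varepsilon$ a coupling of $\nu_i^S$ with a law in $\mathcal N_j^\varepsilon$ such that

$$\mathbb E\big[(\xi-\xi')^2+H_k^\varepsilon(i',j')\big]\le\varepsilon,$$

where $(i',j')$ is the new pair of stages. Ages and transition probabilities depend continuously on the coefficients. So the second marginals converge weakly to $\nu_j^W$ as $\varepsilon\to0$.

A subsequence of these couplings therefore converges to a coupling of $\nu_i^S$ and $\nu_j^W$. Under the limit, $\xi=\xi'$ and $(i',j')\in\mathcal R_k$ almost surely. Since $S$ and $W$ are not synchronous, $\mathcal R_k$ must be empty. Thus $\min H_k^\varepsilon>0$ for some $\varepsilon$, which is the required separation.

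Proposition 5.2 now gives a mapping solved by $S$ and by no scheme in a neighbourhood of $W$. Countably many such neighbourhoods cover all aperiodic schemes not synchronous with $S$. Let $T_1,T_2,\dots$ be the corresponding mappings. Let $T$ act by $T_l$ on the $l$-th summand of a $c_0$-sum of copies of $c_0$. This sum is isometric to $c_0$.

An orbit of $S$ tends to $0$ in each summand, and the norms of its components are nonincreasing. Hence $S$ solves $T$. By Theorem 4.4, so does every aperiodic scheme synchronous with $S$. Every other aperiodic scheme fails in some summand. Together with Theorem 4.4, this also proves the equivalence of (i) and (ii). □

The next theorem allows variable parameters.

**Theorem 5.4.** *There are a nonexpansive mapping $T:c_0\to c_0$ with $F_T=\{0\}$ and a point $x_0\in c_0$ with the following properties.*

(i) *Every Picard-S iteration and every Ishikawa iteration satisfying (1.4) converges in norm to $0$ from every starting point.*

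(ii) *Every Mann iteration started at $x_0$, with arbitrary $a_n\in[0,1]$, satisfies $\|x_n\|\ge1/2$ for all $n$. It converges weakly to $0$ if $\sum a_n=\infty$.*

*Proof.* Prolong each Mann iteration by $a_n=1$ for $n<0$. Let $I=\{1\}$, and let $\mathcal N_1$ consist of all the resulting laws $\nu_p$. Proposition 5.2 gives $T$, $x_0$ and (ii).

For (i), discard finitely many steps so that $a_n,b_n\in[\delta,1-\delta]$ for some $\delta>0$. It remains to check separation. We work with the age decrement $d=1-\xi$.

Under a law in $\mathcal N_1$, the decrement $d'$ takes the values $d_k=\gamma_1+\dots+\gamma_k$, where $\gamma_1,\gamma_2,\dots$ are the preceding nonzero Mann parameters in reverse order. With $d_0=0$,

$$\mathbb P(d'=d_k)=\gamma_k\,\mathbb P(d'\ge d_k)=\int_{d_{k-1}}^{d_k}\mathbb P(d'>t)\,dt.$$

Summing over $k$, we get

$$\mathbb P(d'\le t)=\mathbb E\min\{d',t\}\ \text{ at every atom }t,\qquad\mathbb P(d'\le t)\le t_+\ \text{ for all }t. \tag{5.7}$$

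Put $\eta=\delta^2/4$. Suppose that a decrement $d$ can be coupled with $d'$ so that $\mathbb E(d-d')^2\le\eta^3$. Then $\mathbb P(|d-d'|>\eta)\le\eta$. We show that this is impossible at certain nodes. Write $a=a_n$ and $b=b_n$.

At the node $y_n$ of (1.3), $d$ equals $e=1-b+ab$ with probability $a$, and $e+b$ otherwise. So $d'$ has an atom $t$ with $|t-e|\le\eta$. By (5.7),

$$a+\eta\ge\mathbb P(d'\le t)=\mathbb E\min\{d',t\}\ge(1-\eta)(e-\eta)\ge e-2\eta.$$

This contradicts $e-a=(1-a)(1-b)\ge\delta^2$. Any three consecutive nodes of the chain include a node $y_n$. Hence (1.3) is separated from $\mathcal N$.

At the node $x_{n+1}$ of (1.2), $d$ equals $a-b(1-a)$ with probability at least $a$. By (5.7),

$$0<a-\eta\le\big(a-b(1-a)+\eta\big)_+.$$

This contradicts $b(1-a)\ge\delta^2$. From the node $y_n$, the chain moves to $x_n$ with probability at least $\delta$. Hence (1.2) is separated from $\mathcal N$ as well. □

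Even within the Mann method, norm convergence can depend on the parameter.

**Corollary 5.5.** *For every open set $U\subset(0,1)$ there is a nonexpansive self-mapping of $c_0$ that is solved by (1.1) with constant parameter $a\in(0,1)$ if and only if $a\in U$.*

*Proof.* If $U=(0,1)$, take $T=0$. Otherwise let $\mathcal N_1$ consist of the jump laws of the Mann schemes with parameter $a'\in(0,1)\setminus U$. For parameter $a$, the decrement is $a$ times a geometric variable of mean $1/a$, so $\mathbb E\xi^2=1-a$. Every coupling therefore satisfies

$$\mathbb E(\xi-\xi')^2\ge\big(\sqrt{1-a}-\sqrt{1-a'}\big)^2.$$

Thus each scheme with $a\in U$ is separated from $\mathcal N$, and Proposition 5.2 applies. □

**Example 5.6.** Table 1 lists the jumps of the Picard-S scheme with constant parameters $a,b\in(0,1)$.

| Node | Age minus $\tau_n$ | Law of the jump |
|---|---|---|
| $x_n$ | $0$ | $0$ with probability $1$ |
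| $z_n$ | $b$ | $1-b$ with probability $b$, otherwise $-b$ |
| $y_n$ | $1+ab$ | $b(1-a)$ with probability $a$, otherwise $-ab$ |

*Table 1. Jumps of the Picard-S scheme.*

The last law is the only one with two atoms at distance less than $1$, and it determines $a$ and $b$. Since the chain always reaches a node $y_n$, distinct pairs $(a,b)\in(0,1)^2$ never give synchronous schemes. By Theorem 5.3, each pair solves a mapping on $c_0$ that no other pair solves. This includes pairs with the same product $ab$, which generate identical orbits for every affine mapping.

## 6. Applications to convex minimization and split feasibility problems

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. Let $f:H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient. Put $G_\lambda=P_C(I-\lambda\nabla f)$, whose fixed points are the minimizers of $f$ on $C$. Consider the algorithms

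$$x_0\in C,\qquad x_{n+1}=W_n[G_{\lambda_n}]x_n, \tag{6.1}$$

where $\{W_n\}$ is an iteration with $\inf_n\mathbb P(N_n\ge1)>0$, and $0<\inf\lambda_n\le\sup\lambda_n<2/L$. They include the gradient projection algorithm and its Picard-S version from [6], with arbitrary $a_n,b_n\in[0,1]$.

**Corollary 6.1.** *If one algorithm (6.1) converges in norm to a minimizer from every $x_0\in C$, then all of them do.*

*Proof.* Given two such algorithms, choose $J=[\lambda_-,\lambda_+]\subset(0,2/L)$ containing all their step sizes. Put $\kappa=2/(4-\lambda_+L)\in(0,1)$, and define $T_\lambda:H\to H$ by $G_\lambda=(1-\kappa)I+\kappa T_\lambda$.

Let $e=p-G_\lambda p$ and $e'=q-G_\mu q$. Monotonicity of the normal cone of $C$ gives

$$\Big\langle\frac e\lambda-\frac{e'}\mu,\,p-q-(e-e')\Big\rangle\ge\langle\nabla f(p)-\nabla f(q),\,p-q-(e-e')\rangle. \tag{6.2}$$

For $p=q$ this implies $\|e\|\le(1+\lambda/\mu)\|e'\|$, which proves (3.1).

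By the Baillon–Haddad theorem [1], $\langle\nabla f(p)-\nabla f(q),p-q\rangle\ge L^{-1}\|\nabla f(p)-\nabla f(q)\|^2$. So the right side of (6.2) is at least $-\frac L4\|e-e'\|^2$. Since $r_\lambda(p)=e/\kappa$ and $c_\lambda(p)=p-e+\frac{\lambda_+L}4e$, the left side of (3.2) is at least

$$\frac L{4\kappa}\Big\langle\Big(\frac{\lambda_+}\lambda-1\Big)e-\Big(\frac{\lambda_+}\mu-1\Big)e',\;e-e'\Big\rangle.$$

This is nonnegative for $\lambda=\mu$, so $T_\lambda$ is nonexpansive. In general it is at least $-K\|e\|\|e'\|$, so (3.2) holds.

A scheme in $G_\lambda$ is also a scheme in $T_\lambda$, whose number of visited stages is binomial with parameters $N$ and $\kappa$. The values $0$ and $1$ then have probabilities bounded away from zero. Thus both algorithms are regular iterations in the mappings $T_\lambda$. Their orbits stay in $C$, and Proposition 3.1(ii) completes the proof. □

The split feasibility problem asks for $x\in C$ with $Ax\in Q$, where $A\ne0$ is a bounded linear operator into a Hilbert space and $Q$ is nonempty, closed and convex. It corresponds to $f(x)=\frac12\|Ax-P_QAx\|^2$ and $L=\|A\|^2$. In this case gradient projection is the CQ algorithm.

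**Corollary 6.2.** *For a solvable split feasibility problem and step sizes in a compact subset of $(0,2/\|A\|^2)$, the Picard-S algorithm of [6] converges in norm to a solution from every $x_0\in C$ if and only if the CQ algorithm does. There is a solvable problem in $\ell_2$ for which every such Picard-S algorithm fails to converge in norm to a solution from some starting point.*

*Proof.* The first statement is a case of Corollary 6.1. Hundal [12] constructed intersecting closed convex sets $C,Q\subset\ell_2$ and an orbit of $P_CP_Q$ that does not converge in norm. After its first step this orbit lies in $C$, and it is generated by the CQ algorithm with $A=I$ and $\lambda_n=1$. □

## Conclusions

In a Hilbert space, norm convergence from all starting points is a property of the nonexpansive mapping alone, as long as the iteration is admissible. Over all Banach spaces, aperiodic schemes with constant parameters are equivalent exactly when they are synchronous, and otherwise each solves mappings that the other does not. In $c_0$, the Picard-S and Ishikawa methods can succeed where every Mann iteration fails.

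The equivalence results concern convergence from all starting points. They do not compare two orbits with one prescribed starting point. Our arguments also leave open whether Theorem 3.2 extends to uniformly convex Banach spaces.
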